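# The Type Theory of Finite POMDPs: Existence and Computability of Optimal Exponents for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of types gives the exponential cost of a rare event in a Markov decision process under one fixed stationary policy. We study the best exponent over all policies, when the controller knows the horizon $n$ but sees only signals of the state. For every finite partially observed Markov decision process and every continuous function $F$ of the empirical transition measure $L_n$, we prove that $n^{-1}\log\min_\pi\mathbb E^\pi\exp(nF(L_n))$ converges. No ergodicity, positivity or filter stability is assumed. For Lipschitz $F$ the error is $O((\log\log n)^{-c})$ with effective constants, so the limit is computable when the model is rational and $F$ is computable. For affine $F$ the error is $O((\log n)^{-c})$, and a six-state example has error of order $1/\log n$ along a subsequence. The proof shows that any strategy in a game over a vector-weighted automaton can be stretched to any longer time scale. As applications, optimal error exponents exist for finite-decision learning problems whose nonzero transition probabilities are bounded below, and for sending a fixed number of messages over any finite-state channel with feedback.

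## 1 Introduction

Markov decision processes (MDPs) are the standard model of sequential decisions, and the method of types [Csiszár, 1998] is the standard tool for rare events on finite alphabets. Banerjee et al. [2026] combine the two, with the goal of a complete exponential theory for controlled Markov chains. They fix one stationary policy, which makes the state–action process a Markov chain, and they leave the Bayesian, contextual and non-stationary settings open. In this paper the policy is optimized and the state may be hidden.

To state the results, consider a partially observed MDP (POMDP) with hidden states $X_i$, actions $a_i$ and signals $Y_i$:

$$\mathbb P(X_{i+1}=t,\,Y_{i+1}=y\mid X_i=s,\,a_i=l)=M^{(l)}_{s,t}(y).$$

Its *type* $L_n$ is the empirical measure of the first $n$ tuples $(X_i,a_i,X_{i+1},Y_{i+1})$. The controlled form of Sanov's theorem concerns the limit of

$$\frac1n\log\min_\pi\mathbb E^\pi\exp\big(nF(L_n)\big),\tag{1.1}$$

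where $\pi$ chooses each action from the past signals.

**Remark 1.1.** The hidden state may have a coordinate that never changes. Finite priors and finitely many latent contexts are therefore included. Such models are reducible, so ergodicity cannot be assumed.

The usual routes to a limit are unavailable for (1.1). Concatenating policies gives no subadditivity, because $F$ is nonlinear and the process cannot be restarted. With structural zeros the filter need not forget its past, and hidden states of exponentially small posterior probability can dominate the expectation. Our contributions are as follows.

1. **Existence and computability.** For finite models and continuous $F$, the limit of (1.1) exists. For Lipschitz $F$ we give effective two-sided finite-sample bounds (Theorem 4.1). The main tool is a dilation theorem for strategies (Theorem 4.3).
2. **The size of the prefactor.** The polynomial prefactors of the classical theory can become $\exp(cn/\log n)$, even for affine $F$ (Proposition 4.4). For affine $F$ this matches our upper bound up to the power of the logarithm.
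3. **Applications to learning and coding.** We obtain optimal error exponents for finite-decision learning in an unknown POMDP with nonzero probabilities bounded below (Proposition 5.1), and for feedback coding with a fixed number of messages (Proposition 5.2).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the results with a proof sketch, and Section 5 gives the applications. Full proofs are in the appendices.

## 2 Background and Related Literature

Markov types were developed by Davisson et al. [1981] and Natarajan [1985]. Daures [2025] proves large deviation principles for reducible chains. Like Banerjee et al. [2026], these works involve no optimization over policies.

For affine $F$, (1.1) is a risk-sensitive control problem [Howard and Matheson, 1972]. With observed states, its limit exists without irreducibility [Akian et al., 2019]. With hidden states, the long-run problem has been treated under positivity hypotheses on the kernel [Fleming and Hernández-Hernández, 1999; Cavazos-Cadena and Hernández-Hernández, 2005].

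Nonlinear criteria arise in fixed-budget identification [Nitinawarat et al., 2013]. For memoryless observations, Komiyama et al. [2022] identify the minimax exponent, and Vijayan [2025] expresses it through a differential game for finitely many hypotheses with common support. Vieille [1992] had used differential games for repeated games with vector payoffs. These models have no evolving hidden state.

The long-run *average* value of a finite POMDP exists [Rosenberg et al., 2002], but no algorithm approximates it [Madani et al., 2003]. With two players and public signals it can fail to exist [Ziliotto, 2016].

Our proof borrows several ideas. The induction follows factorization forests [Simon, 1990], in the left-to-right form of Colcombet [2007], together with state elimination [McNaughton and Yamada, 1960]. Colcombet and Daviaud [2013] used factorization forests to approximate scalar min-plus automata on single words, and theirs is the closest technique we know. Here the word is built against an adaptive opponent. Replacing a sum over signals by a coding game goes back to Shtarkov [1987].

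**Open question.** *Does the optimal exponent of a function of the type exist in every finite POMDP, and can it be computed?*

## 3 Problem Statement

**Notations.** The state, action, signal and decision sets $\chi,\mathbb I,\mathbb Y,\mathcal D$ are finite. Put $\widetilde\chi=\chi\times\mathbb I\times\chi\times\mathbb Y$ and $q=|\widetilde\chi|$. The initial law is $\mu$, and $p_0>0$ is a lower bound for the nonzero entries of $M$ and $\mu$. The length of a word $w$ is $|w|$.

A *set matrix* is a $d\times d$ matrix whose entries are finite, possibly empty, subsets of $\mathbb R^k$. Products use unions and Minkowski sums:

$$(XY)_{st}=\bigcup_u(X_{su}+Y_{ut}).$$

For $r\ge0$, the matrix $rX$ is obtained by scaling every point. We write $\|X\|$ for the largest Euclidean norm of a point in an entry. The distance $D(X,Y)$ is the largest Hausdorff distance between corresponding entries. It is infinite unless the same entries are empty. When $k=1$ we also allow the *scalar distance*, which compares only the maxima of corresponding entries.

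**Definition 3.1.** A *procedure* with horizon $n$ chooses each $a_i$, $0\le i<n$, as a function of $Y_1,\dots,Y_i$, and then a decision $\hat\delta\in\mathcal D$ as a function of $Y_1,\dots,Y_n$. A *loss* is a family $(F_{s,\delta})$ of functions on the probability vectors over $\widetilde\chi$, each real-valued or identically $-\infty$. The optimal risk is

$$R_n=\min\ \mathbb E\exp\big(nF_{X_0,\hat\delta}(L_n)\big),$$

where the minimum is over procedures.

Randomization does not lower $R_n$, since it only averages risks. If $F$ does not depend on $(s,\delta)$, we recover (1.1).

**Definition 3.2.** A *word game* has a finite alphabet $\Sigma$, a set matrix $\Phi(\alpha)$ of norm at most 1 for each letter $\alpha$, and a family of nonempty subsets of $\Sigma$ called *menus*. Extend $\Phi$ to words multiplicatively. A *strategy* $\sigma$ assigns a menu to every word. A word is a *$\sigma$-play* if each letter lies in the menu assigned to the preceding prefix. The *continuation* of $\sigma$ after $u$ is $\sigma_u(v)=\sigma(uv)$.

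### 3.1 Goals

1. **A limit without structural assumptions.** We seek convergence of $n^{-1}\log R_n$ along the full sequence.
2. **Finite-sample control.** We seek an effective bound on the remainder, and examples showing how large it can be.

## 4 Theoretical Results

**Theorem 4.1 (Optimal exponents).** *Suppose that each real-valued $F_{s,\delta}$ is bounded in absolute value by $b$ and is $b$-Lipschitz in $\ell^1$. There are $n_0,C,c>0$, computable from $b$, $p_0$ and the sizes of $\chi,\mathbb I,\mathbb Y,\mathcal D$, such that one of the following holds.*

*(a) $R_n=0$ for all $n\ge n_0$.*

*(b) There is $\Lambda\in\mathbb R$ such that, for all $n\ge n_0$,*

$$e^{n(\Lambda-\omega_n)}\le R_n\le e^{n(\Lambda+\omega_n)},\qquad \omega_n=C(\log\log n)^{-c}.$$

*If the real-valued $F_{s,\delta}$ are affine, one may take $\omega_n=C(\log n)^{-c}$. If they are only continuous, $n^{-1}\log R_n$ still converges in $[-\infty,\infty)$.*

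**Remark 4.2 (Computability).** Let $M,\mu$ be rational, let $b$ be known, and suppose that the losses can be evaluated to any precision at rational points. Then $R_n$ is a finite minimum of finite sums, so it can be tested for zero and computed to any precision. Hence an algorithm decides which case holds and, in case (b), approximates $\Lambda$ to any accuracy.

Theorem 4.1 rests on the following result, whose constant does not depend on the alphabet or the menus.

**Theorem 4.3 (Dilation of strategies).** *For $0<\varepsilon<1$ there is $N=N(d,k,\varepsilon)$ with the following property. In any word game, for every strategy $\sigma$ and real $m\ge1$, there is a strategy $\sigma'$ such that every $\sigma'$-play $w'$ has a $\sigma$-play $w$ with*

$$\max\Big\{D\big(\Phi(w'),m\Phi(w)\big),\ \big||w'|-m|w|\big|\Big\}\le\varepsilon|w'|+mN.$$

*One may take $N\le\exp\exp(C\varepsilon^{-k})$, and $N\le\exp(C\varepsilon^{-C})$ for the scalar distance. Here $C$ is computable from $d,k$.*

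**Proof Sketch:** The details are in Sections C and D.

**Step 1:** To build $\sigma'$, we maintain a shorter play of $\sigma$, called the shadow. The real play is cut into episodes, each simulated by continuing the shadow. Some simulations are kept and the others are discarded.

**Step 2:** An episode may end at any scale, so its dilation factor must rise from 1 to $m$ while the simulation stays accurate. By compactness, the rescaled real play nearly repeats itself. We then reuse an earlier shadow with a larger factor.

**Step 3:** We keep episodes so as to balance the time spent in each of finitely many classes. The Shapley–Folkman lemma shows that the two resulting products are close. An induction on the rank of Boolean matrices supplies suitable episodes.

**Step 4:** Types over blocks of fixed length turn the POMDP into a word game. Dilating each player's optimal strategy shows that $n^{-1}\log R_n$ is Cauchy. □

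The next proposition shows that the slow convergence is real.

**Proposition 4.4.** *There is a POMDP with six states, three actions and two signals, and an affine $F$, such that*

$$0\le\log R_n\le\frac{Cn}{\log n}\ \text{ for all }n\ge2,\qquad \log R_n\ge\frac{cn}{\log n}\ \text{ for infinitely many }n.$$

*Thus $\Lambda=0$. In this model, every deterministic policy that does not depend on the horizon has $\liminf n^{-1}\log\mathbb E e^{nF(L_n)}>0$.*

### 4.1 Extensions to Rare Events

**Proposition 4.5.** *In any finite POMDP, let $\psi$ be a continuous real function of the type. For all but countably many $x\in\mathbb R$, the limit*

$$\lim_{n\to\infty}\frac1n\log\min_\pi\mathbb P^\pi\big(\psi(L_n)\ge x\big)$$

*exists in $[-\infty,0]$.*

The proof is in Section A.1.

## 5 Applications

### 5.1 Optimal Exploration in an Unknown POMDP

Let $\Theta$ be any nonempty set of kernels on the same finite spaces, with a common initial law and all nonzero entries at least $p_0$. Their supports may differ. For each $\theta\in\Theta$, let $\mathcal D_\theta$ be the set of acceptable decisions in the finite set $\mathcal D$. Examples are composite hypothesis testing and choosing a near-optimal policy from a finite list. The minimax error from one trajectory is

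$$e_n=\inf\ \sup_{\theta\in\Theta}\mathbb P_\theta(\hat\delta\notin\mathcal D_\theta),$$

where the infimum is over randomized procedures.

**Proposition 5.1.** *Either $e_n=0$ for all large $n$, or $n^{-1}\log e_n$ converges to a finite limit with error $O((\log\log n)^{-c})$. For finite $\Theta$ the error is $O((\log n)^{-c})$, and the limit is computable if the data are rational.*

### 5.2 Finite-Sample Rates in Feedback Coding

Read $M$ as a finite-state channel with input $l$, output $y$ and hidden state $s$. Fix a number $J$ of equally likely messages, independent of $X_0$. The encoder sees all past outputs. Let $e_n(J)$ be the least probability of a decoding error after $n$ uses.

**Proposition 5.2.** *For every finite-state channel and fixed $J$, either $e_n(J)=0$ for all large $n$, or*

$$e_n(J)=\exp\big(-nE_J+O(n/(\log n)^c)\big)$$

*for some finite $E_J$ and some $c>0$. If $M$ and $\mu$ are rational, $E_J$ is computable.*

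The channel need not be indecomposable. Both propositions are proved in Section A.2.

## 6 Conclusion

Optimal exponents of continuous functions of the type exist in every finite POMDP. For Lipschitz losses they come with effective finite-sample bounds, although the remainder can be almost linear in the horizon.

**Limitations and Future Outlook.** We give no closed formula for $\Lambda$, and the algorithm is far from practical. The controller must know the horizon, as Proposition 4.4 shows. We do not know whether the double logarithm is needed for nonlinear losses, or which power of the logarithm is best for affine ones. Proposition 4.5 says nothing at its exceptional thresholds.

## A Proofs of Applications

### A.1 Proof of Proposition 4.5

Let $\underline I(x)$ and $\overline I(x)$ be the lower and upper limits. Both are nonincreasing. For $x'<x$ and $a>0$,

$$\mathbb 1[\psi\ge x]\le e^{-na(x-\psi)_+}\le\mathbb 1[\psi\ge x']+e^{-na(x-x')}.$$

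By Theorem 4.1 the middle term has an optimal exponent. Hence $\overline I(x)\le\max\{\underline I(x'),-a(x-x')\}$. Let $a\to\infty$ and then $x'\uparrow x$. The limit exists wherever $\underline I$ is left-continuous, and a monotone function has at most countably many discontinuities. □

### A.2 Proofs of Propositions 5.1 and 5.2

Let $\mathcal G$ be the finite set of supports of kernels in $\Theta$. For $G\in\mathcal G$, fix a kernel $M_G\in\Theta$ with that support. Put

$$F_{G,\delta}(\nu)=\sup\Big\{\sum_{o\in G}\nu_o\log\frac{\theta_o}{M_{G,o}}:\ \theta\in\Theta\text{ has support }G,\ \delta\notin\mathcal D_\theta\Big\}.$$

This is either identically $-\infty$, or bounded and Lipschitz. For any randomized procedure, let

$$S=\sum_{G,\delta,\nu}\mathbb P_{M_G}(\hat\delta=\delta,L_n=\nu)\,e^{nF_{G,\delta}(\nu)}.$$

The likelihood ratio of a full trajectory depends only on its type. Each summand therefore equals the supremum of $\mathbb P_\theta(\hat\delta=\delta,L_n=\nu)$ over the $\theta$ in the definition of $F_{G,\delta}$. So $S$ lies between the procedure's worst-case error and $|\mathcal G||\mathcal D|(n+1)^q$ times that error.

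Also, $S/|\mathcal G|$ is the risk in the POMDP with hidden state $(G,X_i)$ and $G$ uniform. Theorem 4.1 applies.

For finite $\Theta$, use the hidden state $(\theta,X_i)$ with $\theta$ uniform, loss $0$ for wrong decisions and loss $-\infty$ for acceptable ones. Then $R_n\le e_n\le|\Theta|R_n$, and the affine case and Remark 4.2 apply.

For Proposition 5.2, use the same loss with the hidden state (message, channel state). An action is a vector in $\mathbb I^J$ listing the input for each message. Then $R_n=e_n(J)$. □

## B Technical Desiderata

Everything here holds for both distances. A *Boolean matrix* is a set matrix with entries $\{0\}$ or $\varnothing$. The *support* of $X$ is the Boolean matrix $0X$. Matrices at finite distance have the same support. The definitions give $r(XY)=(rX)(rY)$, $D(rX,rY)=rD(X,Y)$ for $r>0$, and

$$D(XY,X'Y')\le D(X,X')+D(Y,Y'),\qquad D(rX,r'X)\le|r-r'|\,\|X\|.\tag{B.1}$$

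Partition the matrices of norm at most 1 into at most $H=H(\varepsilon)$ *cells* of diameter at most $\varepsilon$. To do so, cover the unit ball by cubes of diameter $\varepsilon$ and record which cubes each entry meets. We may thus take $H(\varepsilon)=\lceil\exp(C\varepsilon^{-k})\rceil$. For the scalar distance we record only the cube containing each maximum, and take $H(\varepsilon)=\lceil C/\varepsilon\rceil^{d^2}$.

**Lemma B.1 (Shapley–Folkman; see Starr [1969]).** *Let $K_1,\dots,K_p\subset\mathbb R^k$. Every point of $\sum_i\operatorname{conv}K_i$ is a sum $\sum_ix_i$ with all $x_i\in\operatorname{conv}K_i$, and with $x_i\in K_i$ for all but at most $k$ indices.*

**Lemma B.2 (Balancing).** *Let $e$ be a Boolean matrix with $ee=e$. Let $Z_1,\dots,Z_p$ have support $e$ and norm at most 1, with $Z_i=eZ_ie$. Suppose that $\alpha_i,\beta_i\ge0$ satisfy:*

1. *for each $i$, either $\alpha_i=\beta_i$ or both are at most $B$;*
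2. *for each cell and each $j$, the sum of $\alpha_i-\beta_i$ over $i\le j$ with $Z_i$ in that cell lies in $[-B,B]$.*

*Then*

$$D\Big(\prod_i\alpha_iZ_i,\ \prod_i\beta_iZ_i\Big)\le\varepsilon\sum_i(\alpha_i+\beta_i)+7dkHB.$$

*Proof.* Replace all the $Z_i$ in each cell by one of them. By (B.1), this costs at most $\varepsilon\sum_i(\alpha_i+\beta_i)$.

Write $s\to t$ if $e_{st}\ne\varnothing$. This relation is transitive. Corresponding entries of the two products are unions over the same paths $s_0\to\dots\to s_p$. It suffices to fix a path and compare

$$\sum_i\alpha_i(Z_i)_{s_{i-1}s_i}\quad\text{with}\quad\sum_i\beta_i(Z_i)_{s_{i-1}s_i}$$

in Hausdorff distance. Terms with $\alpha_i=\beta_i$ cost nothing and may be omitted.

Call step $i$ *internal* if $s_i\to s_{i-1}$. After any other step, the path never returns to $s_{i-1}$. So there are fewer than $d$ other steps, each costing at most $B$, and the internal steps form at most $d$ intervals.

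Within one interval, all states are related in both directions. The identity $Z_i=eZ_ie$ then gives $(Z_i)_{s_{i-1}s_i}=(Z_i)_{ss}$ for one fixed state $s$. The terms from one interval and one cell are thus multiples of a single set $K$ in the unit ball. By Lemma B.1, $\sum\alpha_iK$ is within $2kB$ of $(\sum\alpha_i)\operatorname{conv}K$, and likewise for $\beta$. The two totals differ by at most $2B$. The whole cost is at most $dB+dH(4k+2)B\le7dkHB$. □

## C Proof of Theorem 4.3

Add one isolated index whose diagonal entry, for every letter, consists of the same unit vector. From now on $d$ is the enlarged size. Then

$$\big||w'|-r|w|\big|\le D\big(\Phi(w'),r\Phi(w)\big),\tag{C.1}$$

so it is enough to bound $D$. Write $\varphi(w)$ for the support of $\Phi(w)$, and note that $\|\Phi(w)\|\le|w|$.

**Step I: Stopping rules.** A *rule* $\tau$ is a set of nonempty words, none a proper prefix of another. Its members are *$\tau$-blocks*: one reads letters until a block has been read. The *domain* of $\tau$ is the set of words with no proper prefix in $\tau$.

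A positive integer function $N(\varepsilon)$ is a *modulus* for $\tau$ if, for all $\varepsilon>0$, $\sigma$ and $m\ge1$, there is a strategy $\sigma'$ with this property: every $\sigma'$-play $w'$ in the domain has a $\sigma$-play $w$ satisfying

$$D\big(\Phi(w'),m\Phi(w)\big)\le\varepsilon|w'|+mN(\varepsilon).$$

We call $\sigma'$ an *$m$-dilation* of $\sigma$, and $w$ a *shadow* of $w'$.

If no prefix of $u$, including $u$ itself, lies in $\tau$, the rule $\{v:uv\in\tau\}$ is a *residual* of $\tau$. Call $\tau$ *tame* if it and all its residuals share one modulus. We will show that the empty rule, which never stops, is tame.

**Lemma C.1.** *Read a block of a rule with modulus $N$. Then, depending on that block, either stop or follow a rule with modulus $N'$. The combined rule has modulus $N+N'$. In particular, a tame rule followed by one of finitely many tame rules is tame.*

*Proof.* Play an $m$-dilation of $\sigma$ for the first rule. When it stops, fix a shadow $u$ and play an $m$-dilation of $\sigma_u$ for the second. Concatenate the shadows and apply (B.1). A residual of the combined rule is a combination of the same kind or a residual of a second rule, which proves the last assertion. □

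**Lemma C.2.** *Let $\tau$ be tame, with common modulus $N_\tau$. Let $E$ be a set of Boolean matrices such that $ff'=f$ for all $f,f'\in E$. Let $\tau^E$ read $\tau$-blocks and stop after the first whose support is outside $E$. Then $\tau^E$ is tame.*

Steps II and III prove this lemma. We may assume $E\ne\varnothing$. Take $\varepsilon=1/A$ for an integer $A\ge12$, and put $H=H(\varepsilon)$.

An *episode* reads $\tau$-blocks. It stops after a block whose support is outside $E$. It also stops after a block with support in $E$ whose length is at most $\varepsilon$ times the length of the episode so far, that block included. In the second case the episode is *clean*.

**Step II: One episode.** We find $N_1$, independent of $\sigma$ and $m$, and a strategy with the following property. For each of its plays $w'$, up to the end of the episode, there are a $\sigma$-play $w$ and $r\in[1,m]$ such that

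$$D\big(\Phi(w'),r\Phi(w)\big)\le6\varepsilon|w'|,\qquad\text{and either } r=m \text{ or } |w'|\le N_1r.\tag{C.2}$$

Put $N_0=(A^2+1)N_\tau(\varepsilon)$ and $\ell_i=A^{i+1}N_0$. Stage $i\ge0$ consists of the lengths in $(\ell_i,\ell_{i+1}]$. A block that ends in this stage without ending the episode is longer than $\varepsilon\ell_i$. At most $1+A(A-1)\le A^2$ such blocks end in the stage. The part of the episode in stage $i$ therefore lies in the domain of the current residual of $\tau$ followed by $A^2$ copies of $\tau$. By Lemma C.1, this rule admits dilations with constant $N_0$.

Define the *error* of a pair $(w,r)$ as $D(\Phi(w'),r\Phi(w))/|w'|$. Up to length $\ell_0$, follow $\sigma$ and use the pair $(w',1)$.

Suppose that at length $\ell_i$ we hold a pair of error at most $2\varepsilon$. We revise it, as described below, to a pair $(w_i,r_i)$ with error at most $4\varepsilon$ and $1\le r_i\le\min(m,A^i)$. During stage $i$ we play an $r_i$-dilation of $\sigma_{w_i}$ and append its shadow to $w_i$. At length $\ell$ in this stage, the distance is at most

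$$4\varepsilon\ell_i+\varepsilon\ell+r_iN_0\le5\varepsilon\ell_i+\varepsilon\ell.$$

The error is thus at most $6\varepsilon$ throughout the stage, and at most $2\varepsilon$ at its end.

*Revision when $A^i\le m$.* Consider the cell of $\Phi(w')/\ell_i$. If it has not occurred at an earlier $\ell_j$, keep the current pair. Otherwise, let $j<i$ be its first occurrence, and set

$$w_i=w_j,\qquad r_i=A^{i-j}r_j.$$

The pair at $j$ was kept, so it had error at most $2\varepsilon$. Since $r_i/\ell_i=r_j/\ell_j$, the new error is at most $3\varepsilon$. In both cases $1\le r_i\le A^i\le m$.

The ratio $A^i/r_i$ starts at 1. It is multiplied by $A$ at each new cell, and otherwise returns to an earlier value. Hence $A^i/r_i\le A^H$.

*Revision when $A^i>m$.* Keep the word and set $r_i=\min\{m,(1+\varepsilon)r_{i-1}\}$. By (B.1) and (C.1), the error grows by at most $\varepsilon(1+2\varepsilon)$, so it is at most $4\varepsilon$.

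At the last index with $A^i\le m$ we have $r_i\ge mA^{-H-1}$. Since $(1+\varepsilon)^{A^2}\ge A$, the factor reaches $m$ within $A^2(H+1)$ further stages. This proves (C.2) with

$$N_1=N_0A^{2+H+A^2(H+1)}.$$

**Step III: Many episodes.** A word in the domain of $\tau^E$ splits as $w'=u'_1\cdots u'_pu'_{p+1}$. Here $u'_1,\dots,u'_p$ are clean episodes and $u'_{p+1}$ is a possibly empty prefix of an episode.

We maintain a $\sigma$-play of *kept* shadows, initially empty. In each episode we use Step II for the continuation of $\sigma$ after this play. Let $(u_i,r_i)$ be the resulting pair. Put $U_i=\Phi(u_i)$ and $B=2mN_1$. By (C.1) and (C.2),

$$\tfrac12|u'_i|\le r_i|u_i|\le\tfrac32|u'_i|,\qquad m|u_i|\le B\ \text{ if } r_i<m.\tag{C.3}$$

Fix $e\in E$. Always keep $u_1$. After a clean episode $i\ge2$, put

$$Z_i=eU_ie/|u_i|,\qquad\alpha_i=r_i|u_i|.$$

Since $\varphi(u_i)=\varphi(u_i')\in E$, the matrix $Z_i$ has support $e$. Let $\beta_i=m|u_i|$ if $u_i$ is kept, and $\beta_i=0$ otherwise.

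If $r_i=m$, keep $u_i$. If $r_i<m$, keep it exactly when the sum of the earlier differences $\alpha_j-\beta_j$ in the cell of $Z_i$ is positive. By (C.3), each such sum stays in $[-B,B]$. The hypotheses of Lemma B.2 hold.

Let $w$ be the kept word followed by $u_{p+1}$. It is a $\sigma$-play. If $p=0$, then $D(\Phi(w'),m\Phi(w))\le6\varepsilon|w'|+B$. For $p\ge1$, define

$$P=(r_1U_1e)\prod_{i=2}^p(\alpha_iZ_i)\,(r_{p+1}U_{p+1}),\qquad P'=(mU_1e)\prod_{i=2}^p(\beta_iZ_i)\,(mU_{p+1}).$$

A clean episode $u'_i$ ends with a block $v$ such that $|v|\le\varepsilon|u'_i|$ and $\varphi(v)e=\varphi(v)$. Both $\Phi(v)$ and $\Phi(v)e$ are within $|v|$ of $\varphi(v)$. Therefore $D(\Phi(u'_i),\Phi(u'_i)e)\le2\varepsilon|u'_i|$. Together with (C.2) and (C.3), this gives

$$D\big(\Phi(u'_i),r_iU_ie\big)\le8\varepsilon|u'_i|,\qquad D(U_i,U_ie)\le28\varepsilon|u_i|.$$

Using $ee=e$ and $0Z_i=e$, we obtain

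$$D\big(\Phi(w'),P\big)\le8\varepsilon|w'|,\qquad D\big(P',m\Phi(w)\big)\le28\varepsilon m|w|.$$

The two outer factors of $P$ and $P'$ differ by at most $B$ each, so Lemma B.2 yields

$$D(P,P')\le2B+\varepsilon\big(\tfrac32|w'|+m|w|\big)+7dkHB.$$

The balance in each cell and (C.3) also give $m|w|\le\frac32|w'|+(H+2)B$. Adding the three distances,

$$D\big(\Phi(w'),m\Phi(w)\big)\le53\varepsilon|w'|+34dkHN_1m.$$

So $\tau^E$ has a modulus. Each of its residuals is a residual of $\tau$, followed by a stop or by $\tau^E$. Lemma C.1 now proves Lemma C.2, with

$$N_{\tau^E}(53\varepsilon)\le N_\tau(\varepsilon)\exp\big(C\varepsilon^{-3}H(\varepsilon)\big).\tag{C.4}$$

**Step IV: Induction on rank.** A Boolean matrix $f$ acts on the right on subsets of $\{1,\dots,d\}$, sending a set to its set of successors. Let $\operatorname{Im}f$ be the image of this map, and let $\operatorname{rk}f=|\operatorname{Im}f|\in[1,2^d]$. The rank of a product is at most the rank of each factor.

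Let $\tau_j$ stop at the first nonempty prefix whose support has rank at most $j$. The rule $\tau_{2^d}$ reads one letter. It is tame with $N=1$, by taking $\sigma'=\sigma$ and $w=w'$. The rule $\tau_0$ is empty.

Assume that $\tau_j$ is tame, and let $\mathcal J$ be the set of Boolean matrices of rank exactly $j$. For a Boolean matrix $x$ and $T\subseteq\mathcal J$, let $\tau(x,T)$ read $\tau_j$-blocks and stop at the first block end where the word $w$ read so far has $x\varphi(w)\notin T$. We show by induction on $|T|$ that all these rules are tame. For $T=\varnothing$ the rule is $\tau_j$.

Let $y\in\mathcal J\setminus T$, and put $E=\{f:\operatorname{rk}f\le j,\ yf=y\}$. For $f\in E$ we have $\operatorname{Im}y=\operatorname{Im}(yf)\subseteq\operatorname{Im}f$, so the two images are equal by counting. Every $f'\in E$ fixes $\operatorname{Im}y$ pointwise. Hence $ff'=f$.

Every $\tau(y,T)$-block has rank at most $j$, so

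$$\tau(y,T\cup\{y\})=\tau(y,T)^E.$$

This rule is tame by Lemma C.2. Next, $\tau(x,T\cup\{y\})$ consists of $\tau(x,T)$, followed by $\tau(y,T\cup\{y\})$ if $x\varphi(w)=y$ at that point. It is tame by Lemma C.1.

Finally, $\tau(\mathrm{Id},\mathcal J)$ never stops before $\tau_{j-1}$ does, so $\tau_{j-1}$ is tame. Descending to $j=0$ proves the theorem. The number of uses of Lemmas C.1 and C.2 depends only on $d$. Thus (C.4) gives $\log N\le C\varepsilon^{-3}H(\varepsilon/C)$, which implies both stated bounds. □

## D Proof of Theorem 4.1

Fix $0<\varepsilon\le1/20$ and put $K=\lceil\varepsilon^{-2}\rceil$. Constants $C$ are computable from the data listed in the theorem and do not depend on $\varepsilon$. A bound on a difference is understood to allow both terms to be $-\infty$.

For $\mathbf n\in\mathbb R_+^q$, put $f_{s,\delta}(\mathbf n)=\|\mathbf n\|_1F_{s,\delta}(\mathbf n/\|\mathbf n\|_1)$. When real-valued, this function extends by $0$ at the origin and is positively homogeneous and $3b$-Lipschitz.

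**Step I: The word game.** A letter is a triple $(\mathbf a,\mathbf y,z)$ with $\mathbf a\in\mathbb I^K$, $\mathbf y\in\mathbb Y^K$, and an integer $0\le z\le K\log|\mathbb Y|+2$. A menu is determined by a $K$-step policy $\pi$ and such integers $z(\mathbf y)$ with $\sum_{\mathbf y}e^{-z(\mathbf y)}\le1$. It consists of the letters $(\pi(\mathbf y),\mathbf y,z(\mathbf y))$, where $\pi(\mathbf y)$ lists the actions taken along $\mathbf y$.

For every $g:\mathbb Y^K\to[-\infty,\infty)$,

$$\log\sum_{\mathbf y}e^{g(\mathbf y)}\le\min_z\max_{\mathbf y}\big(g(\mathbf y)+z(\mathbf y)\big)\le\log\sum_{\mathbf y}e^{g(\mathbf y)}+2.\tag{D.1}$$

The left inequality follows from the constraint on $z$. For the right one, we may assume $g\not\equiv-\infty$. Take $z=\lceil-\log p\rceil$, where $p$ is the average of $e^g/\sum e^g$ and the uniform law.

Let $Q_{st}(\mathbf a,\mathbf y,\mathbf n)$ be the sum of the products of kernel entries over hidden paths from $s$ to $t$ with actions $\mathbf a$, signals $\mathbf y$ and transition counts $\mathbf n$. Define

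$$\Psi(\mathbf a,\mathbf y,z)_{st}=\big\{(\mathbf n,\ z+\log Q_{st}(\mathbf a,\mathbf y,\mathbf n)):\ Q_{st}(\mathbf a,\mathbf y,\mathbf n)>0\big\}\subset\mathbb R^{q+1}.$$

Its norm is at most $CK$, so $\Phi=\Psi/(CK)$ defines a word game. Give a word the payoff

$$G(w)=\min_\delta\ \max_{s:\mu(s)>0}\ \max_t\ \max_{(\mathbf n,x)\in\Psi(w)_{st}}\big(x+f_{s,\delta}(\mathbf n)\big),$$

with $\max\varnothing=-\infty$. Let $V_h$ be the minimum over strategies of the largest payoff of a play of length $h$, and put $v_h=V_h/(Kh)$.

For a word of length $h$, let $g(w)$ be the logarithm of the contribution of its action–signal history to the risk, under the best final decision. From each initial state, this contribution is a sum of at most $(|\chi|(K+1)^q)^h$ terms, indexed by the end state and the counts of each $K$-step block. Comparing the sum with its largest term gives

$$\Big|g(w)+\sum z-G(w)\Big|\le Ch\log(K+1),$$

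where the sum of $z$ is over the letters of $w$.

By dynamic programming, $\log R_{Kh}$ is obtained from $g$ by applying $\min_\pi\log\sum_{\mathbf y}\exp$ once per block. Using (D.1) at each of these $h$ steps,

$$\Big|\frac{\log R_{Kh}}{Kh}-v_h\Big|\le\frac{C\log(K+1)}K\le C\varepsilon.\tag{D.2}$$

**Step II: Comparing horizons.** Homogeneity and the Lipschitz bound give

$$|G(w')-mG(w)|\le CK\,D\big(\Phi(w'),m\Phi(w)\big).\tag{D.3}$$

A hidden path over $wv$ restricts to one over $w$, so

$$G(wv)\le G(w)+CK|v|.\tag{D.4}$$

Also, $|G(w)|\le CK|w|$ whenever $G(w)$ is finite.

Take $N\ge1$ from Theorem 4.3. Let $h\ge N/\varepsilon$ and $h'\ge2h$.

Dilate an optimal strategy for $V_h$ by $m=h'/((1+4\varepsilon)h)$. A resulting play $w'$ of length $h'$ has a shadow $w$ for which the bound of Theorem 4.3 is at most $2\varepsilon h'$. Hence $h\le|w|\le(1+7\varepsilon)h$. By (D.4), $G(w)\le V_h+C\varepsilon Kh$. Now (D.3) gives $v_{h'}\le v_h+C\varepsilon$.

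For the reverse inequality, consider the word game whose menus are the sets of letters that meet every original menu. By backward induction, it has a strategy all of whose plays of length $h$ have payoff at least $V_h$. Indeed, at each word one selects the letters that do not decrease the continuation value.

Dilate this strategy by $m=h'/((1-3\varepsilon)h)$. The bound of Theorem 4.3 is at most $3\varepsilon h'$, so $(1-6\varepsilon)h\le|w|\le h$. Extending $w$ to a play of length $h$ and using (D.4) gives $G(w)\ge V_h-C\varepsilon Kh$. The dilated strategy has a play of length $h'$ in common with every strategy of the original game. Thus (D.3) gives $v_{h'}\ge v_h-C\varepsilon$.

Comparing any two horizons with a much larger third one, we conclude that

$$|v_h-v_{\tilde h}|\le C\varepsilon\qquad\text{for all }h,\tilde h\ge N/\varepsilon.\tag{D.5}$$

**Step III: Conclusion.** Ignoring the last signal shows that $R_{n+1}\le e^{3b}R_n$. For $h=\lfloor n/K\rfloor$, it follows that

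$$\log R_{K(h+1)}-3bK\le\log R_n\le\log R_{Kh}+3bK.$$

Combine this with (D.2) and (D.5). The numbers $n^{-1}\log R_n$ for $n\ge K\lceil N/\varepsilon\rceil$ are either all $-\infty$, or all finite and within $C\varepsilon$ of one another. This proves the dichotomy and convergence. The bound $N\le\exp\exp(C\varepsilon^{-q-1})$ gives the stated rate.

In the affine case, each real-valued $f_{s,\delta}$ is linear. Take one disjoint copy of the index set for each such pair $(s,\delta)$. In that copy, replace each point $(\mathbf n,x)$ by the number $x+f_{s,\delta}(\mathbf n)$. Then $G$ depends only on the maxima of the entries, and (D.3) holds for the scalar distance. The bound $N\le\exp(C\varepsilon^{-C})$ gives the rate $(\log n)^{-c}$.

Finally, changing the real-valued losses uniformly by at most $\eta$ changes $n^{-1}\log R_n$ by at most $\eta$. The continuous case follows by Lipschitz approximation. □

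## E Proof of Proposition 4.4

**The model.** A hidden state consists of a sign $\zeta=\pm1$ and a phase, which is *early*, *last* or *final*. A *fresh* state has a uniform sign and an independent phase, uniform on {early, last}. The initial state is fresh. The actions are *wait*, *mark* and *finish*.

- Waiting changes nothing, and final states are absorbing.
- In the last phase, mark and finish both cause a *reset*, which draws a fresh state.
- In the early phase, mark redraws the phase uniformly from {early, last}, and finish makes it final. The sign is unchanged.

The signal tells only whether a reset has occurred. Put $\gamma=2000$. A step costs $-\gamma\zeta$ in the early phase and $\gamma\zeta$ in the other phases, except that a resetting step costs 0. Let $nF(L_n)$ be the total cost, and put $R_0=1$.

Consider horizon $h$. Until the first reset, a policy is a fixed sequence of actions. Let $T_1<\dots<T_j\le h$ be its non-waiting steps, up to and including its first finish if there is one. Put

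$$T_0=0,\qquad t_i=T_i+1\ \ (0\le i\le j),\qquad t_{j+1}=h+2,\qquad\Delta_i=t_i-2t_{i-1}.$$

The first reset occurs at $T_i$ with probability $2^{-i}$, after a total cost of $\gamma\zeta\Delta_i$. With probability $2^{-j}$ there is no reset. The cost is then $\gamma\zeta\Delta_{j+1}$ if the policy finished. If it did not finish, the cost is equally likely to be this value or $-\gamma\zeta h$. That is no better, since $|\Delta_{j+1}|\le h$. Therefore

$$R_h=\min\Big\{\sum_{i=1}^j2^{-i}\cosh(\gamma\Delta_i)R_{h-T_i}+2^{-j}\cosh(\gamma\Delta_{j+1})\Big\},\tag{E.1}$$

where the minimum is over integers $1=t_0<\dots<t_{j+1}=h+2$. In particular, $R_h\ge1$.

**Upper bound.** Fix a large $n$. For $h\le\sqrt n$ we have $R_h\le e^{\gamma\sqrt n}$. For $\sqrt n<h\le n$, write $h+2=\theta2^J$ with $1\le\theta<2$ and $J$ an integer. Choose

$$t_i=\big\lfloor2^i\theta^{(2i/J-1)_+}\big\rfloor,\qquad0\le i\le J.$$

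Then $\Delta_i=0$ for $i\le J/2$. For larger $i$, $|\Delta_i|\le2+3\cdot2^i/J\le7t_i/J$. Since $J\ge c\log n$, induction on $h$ in (E.1) gives

$$R_h\le\exp\big(\gamma\sqrt n+Ch/\log n\big).$$

**Lower bound.** Let $g\ge5$ be an integer and let $5\cdot2^g\le h\le7\cdot2^g$. Then $\log(h+2)$ is at distance more than $0.1$ from every multiple of $\log2$.

Take any admissible sequence $(t_i)$. Call $i$ *large* if $|\Delta_i|\ge t_i(g^{-1}+i^{-2})/100$. If none of $1,\dots,I$ is large and $I\le2g$, then

$$\big|\log(t_I/2^I)\big|\le\frac1{50}\sum_{i\le I}(g^{-1}+i^{-2})\le0.08.$$

This is impossible for $I=j+1$. It is also impossible for $I=2g$, since $t_I\le8\cdot2^g$. So there is a first large index $i$, and $t_i>t_{i-1}\ge2^{i-2}$. Using $20\cdot2^{i-2}\ge i^2(i+1)$,

$$2^{-i}\cosh(\gamma\Delta_i)\ge2^{-i-1}\exp\big(20t_i/i^2+20t_i/g\big)\ge e^{t_i/g}.$$

By (E.1), either $R_h\ge e^{h/g}$, or $R_h\ge e^{T/g}R_{h-T}$ for some $1\le T\le h$. Since every $R_h\ge1$, induction gives $\log R_h\ge(h-5\cdot2^g)/g$ for all $h\le7\cdot2^g$. At $n=7\cdot2^g$ this is at least $cn/\log n$.

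**Policies that ignore the horizon.** Suppose such a policy first plays finish at step $T$ when it sees no reset. Its risk is then at least $2^{-T}\cosh(\gamma(n-2T))$ for $n\ge T$. If it never does so, its risk is at least $2^{-n-1}\cosh(\gamma n)$. In both cases the lower growth rate is at least $\gamma-\log2>0$. □
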